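\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\zero}{\mathrm{zero}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{Symplectic Extra-gradient Type Method with Near-optimal\\
Resolvent Complexity for Comonotone Inclusion Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated extra-gradient methods solve $0\in F(z)+G(z)$ when $F$ is $L$-Lipschitz, $G$ is maximally monotone and $F+G$ is $\rho$-comonotone. The symplectic method of Yuan and Zhang requires $\rho>-1/(2L)$. We give a symplectic method for every $\rho>-1/L$ and determine how many resolvents of $G$ the problem requires. For $\rho\leqslant0$, $\delta=1+\rho L$ and initial distance $R$, the method reaches residual $\varepsilon$ with $O(\delta^{-1/2}\log^3(2/\delta)\,LR/\varepsilon)$ resolvent calls. We prove that every deterministic method needs $\Omega(\delta^{-1/2}LR/\varepsilon)$ calls, even if $F$ is known. For $\rho\geqslant0$ we find the exact minimax residual. The method keeps the $o(1/k^2)$ last-iterate rate of the squared residual, and its iterates converge strongly to the solution nearest to the initial point.
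\end{abstract}

\section{Introduction}
Stationary points of constrained or regularized min-max problems, including nonconvex-nonconcave ones, are solutions of an inclusion
\begin{equation}\label{eq:main}
0\in T(z):=F(z)+G(z)
\end{equation}
in a real Hilbert space $\hh$. Our standing assumptions are that $F:\hh\to\hh$ is $L$-Lipschitz with $L>0$, that $G$ is maximally monotone, that the solution set $\zero(T)$ is non-empty, and that $T$ is $\rho$-comonotone:
\[
\inner{v-v',z-z'}\geqslant\rho\norm{v-v'}^2\quad\text{for all }v\in T(z),\ v'\in T(z'),\qquad \delta:=1+\rho L>0.
\]
We write $R=\dist(z_0,\zero(T))$ and seek $z$ with $\dist(0,T(z))\leqslant\varepsilon$. A method may evaluate $F$ and the resolvents $J_{\lambda G}=(I+\lambda G)^{-1}$, $\lambda>0$. Each resolvent call solves an implicit equation, so it can be much more expensive than an evaluation of $F$.

The extra-gradient (EG) method \cite{korpelevich} and Tseng's splitting \cite{tseng} are the classical methods for monotone problems. Yoon and Ryu \cite{yoon} combined EG with Halpern's iteration \cite{halpern} and obtained the rate $O(1/k^2)$ for the squared residual. The fast EG (FEG) method \cite{lee} and its composite form \cite{cai} have this rate for $\rho>-1/(2L)$. Moving anchors were studied in \cite{alcala}. For the same range of $\rho$, the symplectic forward-backward splitting (SFBS) method of Yuan and Zhang \cite{yuan} adds an $o(1/k^2)$ rate and weak convergence; \cite{trandinh} generalizes it. For monotone problems, strong convergence with the $O(1/k^2)$ rate is shown in \cite{bot,sharp}, and \cite{bi} improves the constant per evaluation when $G=0$. Strong convergence is combined with a little-$o$ rate in \cite{sahm}, for a continuous flow and for a discrete method that uses cocoercivity.

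The bounds for FEG and SFBS blow up at $\rho=-1/(2L)$. Alacaoglu, Kim and Wright \cite{alacaoglu} reached all $\rho>-1/L$ by an inexact Halpern iteration. With the best choice of their parameter, their Corollary 2.2 gives $\widetilde O(\delta^{-2}LR/\varepsilon)$ calls to each of $F$ and $J_{\lambda G}$, where a logarithm of $1/\varepsilon$ is hidden. We know of no better published bound for \eqref{eq:main} on this range.

\subsection{Our Contributions}
Our main result, Theorems \ref{thm:main} and \ref{thm:lower}, concerns the optimal number $N(\varepsilon)$ of resolvent calls. For $-1/L<\rho\leqslant0$ and $\varepsilon<LR/17$,
\[
\frac{LR}{17\sqrt\delta\,\varepsilon}-1\ \leqslant\ N(\varepsilon)\ \leqslant\ O\left(\frac{LR}{\sqrt\delta\,\varepsilon}\log^3\frac2\delta\right).
\]
Thus the optimal exponent of $1/\delta$ is $1/2$. The saving does not come at the expense of $F$, which is evaluated $O(LR/(\delta\varepsilon))$ times.

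In Section \ref{sec:method}, we formulate the symplectic method around an abstract correction step and add a pull-back of the anchor. In Section \ref{sec:sharper}, we show that the $o(1/k^2)$ rate is kept and that weak convergence becomes strong convergence. Section \ref{sec:multi} is the core of the paper. It builds a correction step for all $\delta\in(0,1]$ from only $O(\log^3(2/\delta))$ resolvent calls. Section \ref{sec:lower} proves the lower bound. It also shows that for $\rho\geqslant0$ the minimax residual after $N$ calls is, to within one call, $R/((\frac1{2L}+\rho)N)$, with equality when $\rho=0$. Table \ref{tab:result} compares the results.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
\toprule
Method&Range&Resolvent calls&$o(1/k^2)$ rate; iterates\\
\midrule
FEG \cite{lee,cai}&$\rho L>-1/2$&$O((1+2\rho L)^{-1}LR/\varepsilon)$&--\\
SFBS \cite{yuan}&$\rho L>-1/2$&$O((1+2\rho L)^{-1}LR/\varepsilon)$&yes; weak\\
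Inexact Halpern \cite{alacaoglu}&$\rho L>-1$&$\widetilde O(\delta^{-2}LR/\varepsilon)$&--\\
Theorem \ref{thm:main}&$\rho L>-1$&$O(\delta^{-1/2}\log^3(2/\delta)LR/\varepsilon)$&yes; strong\\
\midrule
Theorem \ref{thm:lower}&$\rho L>-1$&$\Omega(\delta^{-1/2}LR/\varepsilon)$&\\
\bottomrule
\end{tabular}
\caption{Guarantees for $\rho\leqslant0$, as stated in the cited works.}
\label{tab:result}
\end{table}

\section{Preliminaries}
\subsection{Basic Concepts}
Replacing $(F,G,\rho)$ by $(F/L,G/L,\rho L)$ divides residuals by $L$ and preserves $\delta$, $R$ and all operation counts. Hence \emph{we take $L=1$, except in statements where $L$ is displayed}.

We use three standard facts \cite{bauschke}. A maximally monotone operator $S$ has closed graph. The operator $S+\epsilon I$ is onto for $\epsilon>0$. Adding a continuous monotone map defined on $\hh$ preserves maximality. We also use the following implication for $0\leqslant\kappa\leqslant1$:
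\begin{equation}\label{eq:cone}
\norm{a-b}\leqslant\kappa\norm b\quad\Longrightarrow\quad(1-\kappa)\norm b\leqslant\norm a\quad\text{and}\quad\inner{a,b}\geqslant\frac{\norm a^2}{1+\kappa}.
\end{equation}
The last inequality follows from $2\inner{a,b}\geqslant\norm a^2+(1-\kappa^2)\norm b^2$ and $\norm a\leqslant(1+\kappa)\norm b$.

Put $B=I+F$. By \eqref{eq:cone} with $\kappa=1$,
\begin{equation}\label{eq:coco}
\inner{B(y)-B(y'),y-y'}\geqslant\tfrac12\norm{B(y)-B(y')}^2.
\end{equation}
The next lemma describes the resolvent of $T$. Its first inequality is the known cocoercivity of $I-J_T$; see \cite{bmw}.

\begin{lemma}\label{lem:graph}
The operator $Z=J_T=(B+G)^{-1}$ is single-valued and defined on $\hh$. The maps $Y=I-Z$ and $W=B\circ Z$ satisfy
\begin{equation}\label{eq:Y}
\delta\norm{Y(x)-Y(x')}^2\leqslant\inner{Y(x)-Y(x'),x-x'}\leqslant\norm{x-x'}^2-\tfrac12\norm{W(x)-W(x')}^2.
\end{equation}
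In particular, $Y$ is monotone and $\delta^{-1/2}$-Lipschitz, and $W$ is $\sqrt2$-Lipschitz. The set $\zero(T)$ is closed and convex. If $v_k\in T(z_k)$, $v_k\to0$ and $z_k\rightharpoonup z$, then $z\in\zero(T)$.
\end{lemma}
\begin{proof}
Let $v\in T(z)$, $v'\in T(z')$, $x=z+v$ and $x'=z'+v'$. Comonotonicity gives $\inner{v-v',x-x'}\geqslant\delta\norm{v-v'}^2$. Monotonicity of $G$ and \eqref{eq:coco} give $\inner{z-z',x-x'}\geqslant\frac12\norm{B(z)-B(z')}^2$. So on its domain $Z$ is single-valued, satisfies \eqref{eq:Y}, and is Lipschitz with constant $C=1+\delta^{-1/2}$.

Fix any $x\in\hh$. Since $B+G$ is maximally monotone, for each $\epsilon>0$ there is $z_\epsilon$ with $z_\epsilon=Z(x-\epsilon z_\epsilon)$. Then $\norm{z_\epsilon-z_{\epsilon'}}\leqslant C\norm{\epsilon z_\epsilon-\epsilon'z_{\epsilon'}}$. Taking $\epsilon'=1$ shows that $z_\epsilon$ is bounded for $\epsilon\leqslant1/(2C)$. The same inequality then shows that it is Cauchy as $\epsilon\to0$. The graph of $B+G$ is closed, so $x$ lies in the domain of $Z$.

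The set $\zero(T)=\zero(Y)$ is the fixed-point set of the nonexpansive map $I-\delta Y$, so it is closed and convex. Finally, take $x=z_k+v_k$ and $x'=z$ in \eqref{eq:Y}. In the limit, $\delta\norm{Y(z)}^2\leqslant0$.
\end{proof}

\subsection{Anchor Acceleration}
We need the sharp rate of Halpern's iteration.
\begin{proposition}[Lieder \cite{lieder}]\label{prop:halpern}
Let $\Phi:\hh\to\hh$ be nonexpansive with fixed point $a^*$, and let $a_{i+1}=\frac1{i+2}a_0+\frac{i+1}{i+2}\Phi(a_i)$. Then $\norm{a_i-\Phi(a_i)}\leqslant\frac2{i+1}\norm{a_0-a^*}$ for all $i\geqslant0$.
\end{proposition}
By induction, these iterates also satisfy $\norm{a_i-a^*}\leqslant\norm{a_0-a^*}$.

\subsection{Symplectic Acceleration}
The SFBS method replaces the fixed anchor by $u_{k+1}=u_k-\frac Drv_{k+1}$, where $v_{k+1}\in T(z_{k+1})$ comes from a step of Tseng's splitting. Let $\eta=\frac12+\rho>0$, $r>1$ and $0<D<2(r-1)\eta$. Theorem 1 of \cite{yuan} gives
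\begin{equation}\label{eq:source}
\dist(0,T(z_k))^2\leqslant\frac{r^2(r-1)^2R^2}{[2(r-1)\eta D-D^2]\,k^2}.
\end{equation}
The best choice is $D=(r-1)\eta$, for which the bound equals $r^2R^2/(\eta k)^2$. We use \eqref{eq:source} only for comparison.

\section{Pulled-back Symplectic Extra-gradient Type Method}\label{sec:method}
We first isolate the property of the EG step that acceleration needs. A \emph{corrector with gain $\eta>0$} maps each $(\hat z,\hat v)\in\hh\times\hh$ to a pair $(z,v)$ such that
\begin{equation}\label{eq:corr}
v\in T(z),\qquad\inner{z-\hat z,v-\hat v}\leqslant(\rho-\eta)\norm{v-\hat v}^2.
\end{equation}
It is \emph{stable} if $\norm{z-\hat z}\leqslant C\norm{v-\hat v}$ for some $C$ independent of the input. Condition \eqref{eq:corr} is close to the relative-error conditions of Solodov and Svaiter \cite{solodov} and of the anchored framework of Jiang and Yoon \cite{jiang}.

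\begin{example}[Tseng's step]\label{ex:tseng}
For $0<s\leqslant1$ let
\[
z=J_{sG}(\hat z+s\hat v-sF(\hat z)),\qquad v=\hat v+F(z)-F(\hat z)+(\hat z-z)/s.
\]
Then $v\in T(z)$ and $\norm{s(v-\hat v)-(\hat z-z)}\leqslant s\norm{\hat z-z}$. By \eqref{eq:cone}, this is a corrector with gain $\eta=\rho+\frac s{1+s}$ whenever that number is positive. It is stable if $s<1$.
\end{example}

Algorithm \ref{al:main} performs a symplectic step with any corrector. It then pulls the anchor towards $z_0$ if necessary, so that all solutions lie in the half-space $\{z:\inner{u_k-z_0,z-u_k}\geqslant0\}$. This invariant is borrowed from Haugazeau's method \cite{haugazeau}.

\begin{algorithm}[ht]
\caption{Pulled-back Symplectic Extra-gradient Method}\label{al:main}
\textbf{Input:} a corrector $\mathcal C$ with gain $\eta$, and $r\geqslant1$\;
\textbf{Initialization:} $z_0$, $u_0=z_0$, $v_0=0$, $\sigma_0=0$, $\gamma=(1-1/r)\eta$\;
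\For{$k=0,1,\cdots$}{
$\theta_k=k/(k+r)$\;
$z_{k+\frac12}=\theta_kz_k+(1-\theta_k)u_k-2\eta\theta_kv_k$\;
$(z_{k+1},v_{k+1})=\mathcal C(z_{k+\frac12},\theta_kv_k)$\;
$\tilde u=u_k-\gamma v_{k+1}$,\quad $\tilde\sigma=\sigma_k-\gamma\inner{v_{k+1},z_{k+1}-\rho v_{k+1}-z_0}$\;
$t=\min\{1,\tilde\sigma/\norm{\tilde u-z_0}^2\}$, with $t=1$ if $\tilde u=z_0$\;
$u_{k+1}=z_0+t(\tilde u-z_0)$,\quad $\sigma_{k+1}=t\tilde\sigma$.
}
\end{algorithm}

Take Example \ref{ex:tseng} with $s=1$. Forcing $t=1$ then gives SFBS with $D=(r-1)\eta$, and choosing $r=1$ gives composite FEG. Our Lyapunov function is
\[
\E(k)=R^2-2\sigma_k+\norm{u_k-z_0}^2.
\]

\begin{theorem}\label{thm:rate}
The iterates of Algorithm \ref{al:main} satisfy
\begin{gather}
\dist(0,T(z_k))^2\leqslant\norm{v_k}^2\leqslant\frac{r^2R^2}{\eta^2(k+r-1)^2},\qquad k\geqslant1,\label{eq:rate}\\
(r-1)\sum_{k=0}^\infty(2k+r+1)\norm{v_{k+1}}^2\leqslant\frac{r^2R^2}{\eta^2}.\label{eq:sum}
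\end{gather}
\end{theorem}
\begin{proof}
Translate so that $z_0=0$, and let $z^*$ be the projection of $0$ onto $\zero(T)$. Put $p_k=z_k-\rho v_k$ and $A_k=k\eta/r$. For $k\geqslant1$, comonotonicity reads
\begin{equation}\label{eq:mono}
\inner{v_{k+1}-v_k,p_{k+1}-p_k}\geqslant0,\qquad\inner{v_k,p_k-z^*}\geqslant0.
\end{equation}
We prove by induction that
\begin{equation}\label{eq:inv}
\inner{v_k,u_k-p_k}\geqslant A_k\norm{v_k}^2,\qquad\norm{u_k}^2\leqslant\sigma_k\leqslant\inner{u_k,z^*}.
\end{equation}
This is clear for $k=0$. Assume it for $k$.

First, we consider the correction step. Write $\theta=\theta_k$, $v=v_k$, $v'=v_{k+1}$, $P=p_k-u_k$ and $P'=p_{k+1}-u_k$. Condition \eqref{eq:corr} becomes
\[
\inner{P'-\theta P+2\eta\theta v,\ v'-\theta v}+\eta\norm{v'-\theta v}^2\leqslant0,
\]
which rearranges to
\[
\theta\inner{P'-P,v'-v}+(1-\theta)\bigl(\inner{P',v'}-\theta\inner{P,v}\bigr)+\eta\bigl(\norm{v'}^2-\theta^2\norm v^2\bigr)\leqslant0.
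\]
The first term is non-negative by \eqref{eq:mono}, and it vanishes if $k=0$. Drop it and divide by $1-\theta=\eta/(A_k+\eta)$. Since $\theta(A_k+\eta)=A_k$, we get
\begin{equation}\label{eq:cut}
\inner{P',v'}+(A_k+\eta)\norm{v'}^2\leqslant\theta\bigl(\inner{P,v}+A_k\norm v^2\bigr)\leqslant0.
\end{equation}

Secondly, we consider $\tilde u$ and $\tilde\sigma$. Using $A_k+\eta-\gamma=A_{k+1}$, \eqref{eq:cut} and \eqref{eq:mono}, we have
\begin{gather}
\inner{v',\tilde u-p_{k+1}}\geqslant A_{k+1}\norm{v'}^2,\qquad\tilde\sigma\leqslant\inner{\tilde u,z^*},\label{eq:tilde}\\
2\tilde\sigma-\norm{\tilde u}^2\geqslant2\sigma_k-\norm{u_k}^2+\gamma(2A_k+2\eta-\gamma)\norm{v'}^2\geqslant0.\label{eq:gain}
\end{gather}
Hence $\tilde\sigma\geqslant0$, $t\in[0,1]$ and $t^2\norm{\tilde u}^2\leqslant t\tilde\sigma\leqslant\inner{t\tilde u,z^*}$. This is the second part of \eqref{eq:inv} for $k+1$. If $t=1$, the first part is in \eqref{eq:tilde}. If $t<1$, then $\sigma_k\geqslant\norm{u_k}^2$, \eqref{eq:tilde} and $u_k=\tilde u+\gamma v'$ give
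\begin{equation}\label{eq:pull}
0<(1-t)\norm{\tilde u}^2=\norm{\tilde u}^2-\tilde\sigma\leqslant\norm{\tilde u}^2-\norm{u_k}^2+\gamma\inner{v',\tilde u}\leqslant-\gamma\inner{v',\tilde u}.
\end{equation}
So $\inner{v',t\tilde u}\geqslant\inner{v',\tilde u}$, and the first part again follows from \eqref{eq:tilde}. The induction is complete.

Finally, we derive the rates. The number $t$ maximizes $2t\tilde\sigma-t^2\norm{\tilde u}^2$ over $[0,1]$. Thus \eqref{eq:gain} yields
\[
\E(k+1)-\E(k)\leqslant-\frac{\eta^2(r-1)}{r^2}(2k+r+1)\norm{v_{k+1}}^2.
\]
By \eqref{eq:inv}, $\norm{u_k-z^*}^2\leqslant\E(k)\leqslant\E(0)=R^2$. Summation gives \eqref{eq:sum}. By \eqref{eq:cut} and \eqref{eq:mono},
\[
(A_k+\eta)\norm{v_{k+1}}^2\leqslant\inner{v_{k+1},u_k-z^*}\leqslant R\norm{v_{k+1}},
\]
which is \eqref{eq:rate}.
\end{proof}

\section{Sharper Rate and Strong Convergence}\label{sec:sharper}
As in \cite{yuan}, the sharper rate rests on $z_k-u_k\to0$. The pull-back then forces convergence in norm.

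\begin{theorem}\label{thm:strong}
If $r>1$ and the corrector is stable, then $k^2\norm{v_k}^2\to0$. Moreover, $\{z_k\}$ and $\{u_k\}$ converge strongly to the projection of $z_0$ onto $\zero(T)$.
\end{theorem}
\begin{proof}
We keep the notation of the previous proof. By \eqref{eq:pull}, $\norm{u_{k+1}-\tilde u}\leqslant\gamma\norm{v_{k+1}}$, so $\norm{u_{k+1}-u_k}\leqslant2\gamma\norm{v_{k+1}}$. We have
\[
z_{k+1}-u_{k+1}=\theta_k(z_k-u_k)+e_k,\qquad e_k=(z_{k+1}-z_{k+\frac12})-2\eta\theta_kv_k-(u_{k+1}-u_k).
\]
Stability gives $\norm{e_k}\leqslant C'(\norm{v_k}+\norm{v_{k+1}})$ for a constant $C'$. By convexity of the squared norm,
\[
\norm{z_{k+1}-u_{k+1}}^2\leqslant\theta_k\norm{z_k-u_k}^2+\frac{k+r}r\norm{e_k}^2.
\]
The last term is summable by \eqref{eq:sum}, and $\prod_{k\geqslant j}\theta_k=0$ for every $j$. So $\limsup\norm{z_k-u_k}^2$ is at most every tail of a convergent series, and $z_k-u_k\to0$. By \eqref{eq:inv},
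\[
A_k\norm{v_k}\leqslant\norm{u_k-z_k}+|\rho|\norm{v_k}\to0.
\]

The sequence $\{u_k\}$ is bounded. Each of its weak cluster points $\bar u$ is also a weak cluster point of $\{z_k\}$. Hence $\bar u\in\zero(T)$ by Lemma \ref{lem:graph}, and $\inner{z^*,z^*-\bar u}\leqslant0$ by the choice of $z^*$. By \eqref{eq:inv}, $\norm{u_k-z^*}^2\leqslant\inner{z^*,z^*-u_k}$. The upper limit of the right side is at most $0$, so $u_k\to z^*$.
\end{proof}

With Example \ref{ex:tseng}, $s<1$ and $\rho>-1/2$, this strengthens the weak convergence theorem of \cite{yuan} at the same oracle cost per iteration.

\section{Multi-scale Framework}\label{sec:multi}
In this section $0<\delta\leqslant1$. By Lemma \ref{lem:graph}, an EG step on $Y$ can have length of order $\sqrt\delta$. The difficulty is to evaluate $Y$, that is, to solve $\xi\in B(z)+G(z)$. This problem is monotone but need not be strongly monotone.

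We solve it by Peaceman--Rachford splitting \cite{peaceman,lions}, which keeps separate arguments $y$ for $B$ and $z$ for $G$. A large step-size quickly brings $B(y)+g$, with $g\in G(z)$, close to $\xi$, but it leaves $y$ and $z$ far apart. We then halve the step-size repeatedly, and \emph{each time we replace the target by the sum just reached}. This closes the gap between $y$ and $z$ while the sum hardly moves. Varying step-sizes go back to \cite{peaceman}, and saving calls to one oracle by inner loops on the other is the idea of sliding \cite{lan}. The next lemma is what permits the change of target. Its first step is the enlargement inequality for cocoercive maps \cite{svaiter}.

\begin{lemma}[Estimation of error]\label{lem:split}
If $x-B(y)\in G(z)$, then $\norm{z-Z(x)}\leqslant\sqrt2\norm{y-z}$.
\end{lemma}
\begin{proof}
Put $h=z-Z(x)$, $x'=x+h/2$, $z'=Z(x')$ and $b=B(z')-B(y)$. Monotonicity of $G$ and \eqref{eq:coco} give
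\[
\inner{x'-x,z'-z}\geqslant\inner{b,z'-y}+\inner{b,y-z}\geqslant\tfrac12\norm b^2-\norm b\norm{y-z}\geqslant-\tfrac12\norm{y-z}^2.
\]
Monotonicity of $Y$ gives $\inner{x'-x,z'-Z(x)}\leqslant\norm{x'-x}^2$. Therefore $\inner{x'-x,z'-z}\leqslant\frac14\norm h^2-\frac12\norm h^2$. Comparing the two bounds proves the claim.
\end{proof}

For an integer $\lambda\geqslant1$ put $B_\lambda=B+\lambda^{-1}I$ and
\[
\Delta_\lambda(y,\xi)=\norm{B_\lambda(y)-B_\lambda(Z(\xi))}.
\]
Expanding the square and using monotonicity of $B$, we see that
\begin{equation}\label{eq:Delta}
\Delta_\lambda(y,\xi)\text{ is non-increasing in }\lambda,\qquad\Delta_\lambda(y,\xi)\geqslant\norm{B(y)-W(\xi)}.
\end{equation}
For $a\in\hh$, the map $y\mapsto y^+=\frac\lambda{1+\lambda}(a-F(y))$ is a contraction with factor $\frac\lambda{1+\lambda}$, and $B_\lambda(y)-a=\frac{1+\lambda}\lambda(y-y^+)$. So $B_\lambda$ is a bijection. Let $\mathrm{Fw}(y,a,\lambda,\ell)$ be the result of $\lambda\ell$ iterations of this map from $y$. It uses no resolvent. Since $(\frac\lambda{1+\lambda})^\lambda\leqslant\frac12$,
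\begin{equation}\label{eq:fw}
\norm{B_\lambda(\mathrm{Fw}(y,a,\lambda,\ell))-a}\leqslant2^{-\ell}\norm{B_\lambda(y)-a}.
\end{equation}
Algorithm \ref{al:res} lists three procedures, which we analyze in turn. All constants hidden in $O(\cdot)$ are absolute.

\begin{algorithm}[ht]
\caption{Multi-scale Approximation of $J_T$}\label{al:res}
\textbf{Procedure} $\mathrm{Level}(y_0,\xi,\lambda,m)$\;
\For{$i=0,\cdots,m-1$}{
$z_i=J_{\lambda G}(y_i-\lambda(B(y_i)-\xi))$,\quad $d_i=(y_i-z_i)/\lambda$\;
$c_i=\frac1{i+2}B_\lambda(y_0)+\frac{i+1}{i+2}(B_\lambda(y_i)-2d_i)$\;
$y_{i+1}=\mathrm{Fw}(y_i,c_i,\lambda,\lceil\log_2(4m^2)\rceil)$\;
}
\Return{$(y_{m-1},\,z_{m-1},\,\xi+d_{m-1})$}\;
\BlankLine
\textbf{Procedure} $\mathrm{Sweep}(y_0,\xi_0,n)$\;
\For{$j=0,\cdots,n$}{
$\lambda_j=2^{n-j}$,\quad $m_j=300\min\{(j+1)^2,n+1\}$\;
$(y_{j+1},z_{j+1},\xi_{j+1})=\mathrm{Level}(y_j,\xi_j,\lambda_j,m_j)$\;
}
\Return{$(z_{n+1},\,F(z_{n+1})+\xi_{n+1}-B(y_{n+1}))$}\;
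\BlankLine
\textbf{Procedure} $\mathrm{Res}(y_0,\xi,n)$\;
\For{$l=0,\cdots,n$}{
$(z_l,v_l)=\mathrm{Sweep}(y_l,\xi,l)$\;
$y_{l+1}=\mathrm{Fw}(y_l,\,B(z_l)+2^{-l-1}y_0,\,2^{l+1},\,3)$\;
}
\Return{$(z_n,v_n)$}\;
\end{algorithm}

\begin{lemma}[One step-size]\label{lem:level}
Let $(y^+,z^+,\xi^+)=\mathrm{Level}(y_0,\xi,\lambda,m)$ and $\Delta=\Delta_\lambda(y_0,\xi)$. Then $\xi^+-B(y^+)\in G(z^+)$, $y^+-z^+=\lambda(\xi^+-\xi)$, and
\[
\norm{\xi^+-\xi}\leqslant\frac2m\Delta,\qquad\Delta_\lambda(y^+,\xi)\leqslant\left(1+\frac1m\right)\Delta.
\]
\end{lemma}
\begin{proof}
For $a=B_\lambda(y)$ let $z=J_{\lambda G}(y-\lambda(B(y)-\xi))$ and $d(a)=(y-z)/\lambda$. Then $\xi+d(a)-B(y)\in G(z)$, which gives the first two claims. Let $\bar a,\bar y,\bar b,\bar d$ denote the differences of $a,y,B(y),d(a)$ for two inputs. Monotonicity of $G$ and $B$ gives
\[
0\leqslant\inner{\bar d-\bar b,\bar y-\lambda\bar d}+\inner{\bar b,\bar y}=\lambda\bigl(\inner{\bar d,\bar a}-\norm{\bar d}^2\bigr).
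\]
So $d$ and $\Phi=I-2d$ are nonexpansive. The point $a^*=B_\lambda(Z(\xi))$ is fixed by $\Phi$.

Put $a_i=B_\lambda(y_i)$, and let $a_i'$ be the exact Halpern iterates of $\Phi$ from $a_0$. We claim that $\norm{a_i-a_i'}\leqslant i\Delta/m^2$ for $i\leqslant m$. If this holds for some $i<m$, then $a_i$ and $c_i$ both lie within $2\Delta$ of $a^*$. By \eqref{eq:fw}, $\norm{a_{i+1}-c_i}\leqslant\Delta/m^2$. Also $\norm{c_i-a_{i+1}'}\leqslant\norm{a_i-a_i'}$, so the claim holds for $i+1$.

Consequently $\norm{a_{m-1}-a^*}\leqslant(1+1/m)\Delta$. Proposition \ref{prop:halpern} gives $\norm{d(a_{m-1}')}\leqslant\Delta/m$, and hence $\norm{d(a_{m-1})}\leqslant2\Delta/m$.
\end{proof}

\begin{lemma}[One sweep]\label{lem:sweep}
The pair $(z,v)=\mathrm{Sweep}(y_0,\xi_0,n)$ satisfies
\[
v\in T(z),\qquad\norm{z+v-\xi_0}\leqslant\tfrac1{12}\Delta_{2^n}(y_0,\xi_0).
\]
It is computed with at most $300(n+1)^2$ resolvent calls and $O(2^n)$ evaluations of $F$.
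\end{lemma}
\begin{proof}
Put $D_j=\Delta_{\lambda_j}(y_j,\xi_j)$ and $\epsilon_j=\norm{\xi_{j+1}-\xi_j}$. Lemma \ref{lem:level} gives $\epsilon_j\leqslant2D_j/m_j$. Together with \eqref{eq:Delta} and the Lipschitz bound on $W$, it also gives
\[
\norm{B(y_{j+1})-W(\xi_{j+1})}\leqslant(1+1/m_j)D_j+\sqrt2\,\epsilon_j.
\]
By Lemma \ref{lem:split},
\[
\norm{y_{j+1}-Z(\xi_{j+1})}\leqslant(1+\sqrt2)\norm{y_{j+1}-z_{j+1}}=(1+\sqrt2)\lambda_j\epsilon_j.
\]
For $j<n$ we have $\lambda_{j+1}=\lambda_j/2$, so the triangle inequality yields
\[
D_{j+1}\leqslant(1+1/m_j)D_j+(2+3\sqrt2)\epsilon_j\leqslant(1+14/m_j)D_j.
\]
Since $\sum_j1/m_j\leqslant(\pi^2/6+1)/300\leqslant1/100$, we get $D_j\leqslant e^{0.14}D_0\leqslant1.2D_0$ and $\sum_j\epsilon_j\leqslant0.024D_0$.

The inclusion $v\in T(z)$ follows from Lemma \ref{lem:level}. Moreover, $z+v-\xi_{n+1}=B(z_{n+1})-B(y_{n+1})$. This has norm at most $2\epsilon_n$, because $B$ is $2$-Lipschitz and $\lambda_n=1$. Thus $\norm{z+v-\xi_0}\leqslant3\sum_j\epsilon_j\leqslant D_0/12$.

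Level $j$ uses $m_j\leqslant300(n+1)$ resolvent calls. It uses $O(\lambda_jm_j\log m_j)=O(2^{n-j}(j+1)^3)$ evaluations of $F$. Summing over $j$ gives both counts.
\end{proof}

A good guess for $Z(\xi)$ need not give a good enough guess for $W(\xi)$. The procedure $\mathrm{Res}$ obtains one from shorter sweeps, in the manner of nested iteration in multigrid methods.

\begin{lemma}[Approximate resolvent]\label{lem:res}
The pair $(z,v)=\mathrm{Res}(y_0,\xi,n)$ satisfies
\[
v\in T(z),\qquad\norm{z+v-\xi}\leqslant2^{-n-2}\norm{y_0-Z(\xi)}.
\]
It is computed with at most $300(n+1)^3$ resolvent calls and $O(2^n)$ evaluations of $F$.
\end{lemma}
\begin{proof}
Put $D=\norm{y_0-Z(\xi)}$. We show by induction that $\Delta_{2^l}(y_l,\xi)\leqslant3\cdot2^{-l}D$. This holds for $l=0$, because $B_1$ is $3$-Lipschitz. If it holds for $l$, then Lemma \ref{lem:sweep} gives
\begin{equation}\label{eq:stage}
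\norm{z_l+v_l-\xi}\leqslant2^{-l-2}D.
\end{equation}
Let $\lambda=2^{l+1}$ and $a=B(z_l)+y_0/\lambda$. Since $B(z_l)=W(z_l+v_l)$, we have $\norm{B(z_l)-W(\xi)}\leqslant D/\lambda$. Hence $\norm{a-B_\lambda(Z(\xi))}\leqslant2D/\lambda$. By \eqref{eq:Delta}, $\Delta_\lambda(y_l,\xi)\leqslant6D/\lambda$, so $\norm{B_\lambda(y_l)-a}\leqslant8D/\lambda$. By \eqref{eq:fw}, $\norm{B_\lambda(y_{l+1})-a}\leqslant D/\lambda$. Thus $\Delta_\lambda(y_{l+1},\xi)\leqslant3D/\lambda$, as required.

The estimate is \eqref{eq:stage} with $l=n$. Stage $l$ costs at most $300(l+1)^2$ resolvent calls and $O(2^l)$ evaluations, and the counts follow by summation.
\end{proof}

We can now define the \emph{multi-scale corrector}, an inexact EG step on $Y$. Let $\tau=\sqrt\delta$ and $n=\lceil\log_2(8/\tau)\rceil$. Given $(\hat z,\hat v)$, put $\hat x=\hat z+\hat v$ and compute
\begin{equation}\label{eq:ms}
(z',v')=\mathrm{Res}(\hat z,\hat x,n),\qquad\xi=\hat x-\frac\tau2(v'-\hat v),\qquad(z,v)=\mathrm{Res}(\xi-v',\xi,n).
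\end{equation}

\begin{lemma}\label{lem:ms}
The map $(\hat z,\hat v)\mapsto(z,v)$ is a stable corrector with gain $\eta=\delta+\sqrt\delta/4$.
\end{lemma}
\begin{proof}
Let $q=Y(\hat x)-\hat v=\hat z-Z(\hat x)$. Recall that $Y$ is $\tau^{-1}$-Lipschitz and that $2^{-n-2}\leqslant\tau/32$. Since $v'=Y(z'+v')$, Lemma \ref{lem:res} gives $\norm{v'-Y(\hat x)}\leqslant\norm q/32$. Therefore
\[
\norm{\xi-v'-Z(\xi)}=\norm{Y(\xi)-v'}\leqslant\tfrac12\norm{v'-\hat v}+\tfrac1{32}\norm q\leqslant\norm q.
\]
By Lemma \ref{lem:res} again, $x=z+v$ satisfies $\norm{x-\xi}\leqslant\tau\norm q/32$. Put
\[
h=\frac2\tau(\hat x-x)=v'-\hat v+\frac2\tau(\xi-x).
\]
Then $\norm{h-q}\leqslant\norm q/8$, and so $\norm{h-q}\leqslant\norm h/7$. Since $v=Y(x)$,
\[
\norm{v-\hat v-h}\leqslant\norm{Y(x)-Y(\hat x)}+\norm{q-h}\leqslant\left(\tfrac12+\tfrac17\right)\norm h\leqslant\tfrac23\norm h.
\]
By \eqref{eq:cone}, $\norm h\leqslant3\norm{v-\hat v}$ and $\inner{h,v-\hat v}\geqslant\frac12\norm{v-\hat v}^2$. Now $z-\hat z=-\frac\tau2h-(v-\hat v)$. This gives stability and
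\[
\inner{z-\hat z,v-\hat v}\leqslant-(1+\tau/4)\norm{v-\hat v}^2,
\]
which is \eqref{eq:corr} with $\eta=\rho+1+\tau/4$.
\end{proof}

\begin{theorem}[Main convergence result]\label{thm:main}
Let $-1/L<\rho\leqslant0$ and $r>1$. Apply Algorithm \ref{al:main} with the corrector \eqref{eq:ms} to $F/L+G/L$. Each iteration uses $O(\log^3(2/\delta))$ resolvent calls and $O(\delta^{-1/2})$ evaluations of $F$, and
\[
\dist(0,T(z_k))^2\leqslant\frac{16r^2L^2R^2}{\delta\,(k+r-1)^2},\qquad k\geqslant1.
\]
Moreover, $\sum_{k\geqslant1}k\,\dist(0,T(z_k))^2<\infty$, $k^2\dist(0,T(z_k))^2\to0$, and $z_k$ converges strongly to the projection of $z_0$ onto $\zero(T)$. In particular, for $r=2$ and $0<\varepsilon\leqslant LR$, residual $\varepsilon$ is reached with
\[
O\left(\frac{LR}{\sqrt\delta\,\varepsilon}\log^3\frac2\delta\right)\text{ resolvent calls}\qquad\text{and}\qquad O\left(\frac{LR}{\delta\,\varepsilon}\right)\text{ evaluations of }F.
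\]
\end{theorem}
\begin{proof}
The cost per iteration follows from Lemma \ref{lem:res} and $2^n\leqslant16/\sqrt\delta$. By Lemma \ref{lem:ms}, Theorems \ref{thm:rate} and \ref{thm:strong} apply with $\eta\geqslant\sqrt\delta/4$. For the last claim take $k=\lceil8LR/(\sqrt\delta\,\varepsilon)\rceil$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
An \emph{$N$-call method} is a deterministic rule that is given $z_0=0$, $L$, $\rho$, $R$ and the whole map $F$. For $n=1,\dots,N$ it chooses $c_n\in\hh$ and $\lambda_n>0$, depending on the earlier answers, and receives $J_{\lambda_nG}(c_n)$. It then outputs a point $z$. No span condition is imposed. Replacing $F$ and $G$ by $\kappa F(\cdot/\kappa)$ and $\kappa G(\cdot/\kappa)$ multiplies $R$ and the residuals by $\kappa$. So it is enough to treat $L=1$ and one value of $R$ fixed before the method is run.

\subsection{Non-monotone Problems}
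The next proof combines the resisting oracle of Nemirovsky \cite{nemirovsky} with a potential-theoretic estimate of the kind used in rational approximation.

\begin{theorem}\label{thm:lower}
Let $-1/L<\rho\leqslant0$ and $R>0$, and let $\hh$ be separable and infinite-dimensional. For every $N$-call method there is a problem satisfying the standing assumptions, with $F=-LI$, $G$ affine and $\dist(0,\zero(T))=R$, on which
\[
\dist(0,T(z))\geqslant\frac{LR}{17\max\{1,(N+1)\sqrt\delta\}}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the operators.} Put $M=\max\{1,3(N+1)\sqrt\delta\}$ and define $a\in(0,1)$ by $1-a^2=\delta/(2M^2)$. On the unit circle $|\zeta|=1$ let
\[
\omega(\zeta)=M\left(1+\zeta\frac{a\zeta+1}{\zeta+a}\right)=M\frac{a\zeta^2+2\zeta+a}{\zeta+a},\qquad w=\rho+\omega.
\]
The first form shows that $|\omega-M|=M$. Hence $\re\omega=|\omega|^2/(2M)$ and $|w|\leqslant2M$. Since
\[
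|a\zeta^2+2\zeta+a|=|\zeta+a|^2+1-a^2\geqslant2|\zeta+a|\sqrt{1-a^2},
\]
we have $|\omega|^2\geqslant2\delta$. So the only possible real value of $\omega$ is $2M$, and $w$ never vanishes. Furthermore,
\begin{equation}\label{eq:symbol}
\re w\geqslant\rho,\qquad|w|^2+\re w=\rho\delta+\left(1+\frac{1+2\rho}{2M}\right)|\omega|^2\geqslant-\delta+\tfrac12|\omega|^2\geqslant0.
\end{equation}

Identify $\hh$ with $\hh_0\oplus\dots\oplus\hh_{N+1}$. Each $\hh_j$ is the complex $L^2$ space of normalized arc length on the circle, regarded as a real Hilbert space. Let $A$ be multiplication by $1/w$ in every component, and let $b=(1,0,\dots,0)$. For an orthogonal operator $U$ put
\[
F=-I,\qquad T_U(z)=U(AU^{-1}z-b),\qquad G_U=T_U+I.
\]
We have $\inner{Ax,x}=\sum_j\int\re w\,|x_j/w|^2$, so $T_U$ is $\rho$-comonotone. The second part of \eqref{eq:symbol} says that $\re(1+1/w)\geqslant0$, so the continuous affine map $G_U$ is maximally monotone. The only zero of $T_U$ is $U(w,0,\dots,0)$. Thus $R=\norm w_{L^2}\leqslant2M$ for every $U$.

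\emph{Step 2: the resisting oracle.} We have $J_{\lambda G_U}=UJ_{\lambda G_I}U^{-1}$ and
\begin{equation}\label{eq:resol}
J_{\lambda_nG_I}(x)=\frac1{1+\lambda_n}\cdot\frac w{w-\alpha_n}(x+\lambda_nb),\qquad\alpha_n=-\frac{\lambda_n}{1+\lambda_n}\in(-1,0).
\end{equation}
Let $\mathcal K_n\subset\hh_0$ consist of the functions $P(w)/\prod_{j=1}^n(w-\alpha_j)$, where $P$ is a complex polynomial of degree at most $n$. These spaces increase with $n$. We construct orthogonal operators $U_n$ and finite-dimensional real subspaces $E_n$ with
\[
b\in E_n\subset\mathcal K_n\oplus\hh_1\oplus\dots\oplus\hh_n,
\]
such that the first $n$ queries and answers for $G_{U_n}$ lie in $U_nE_n$. Start with $U_0=I$ and $E_0=\mathbb Rb$.

Write the next query as $c_{n+1}=U_n(e+e')$ with $e\in E_n$ and $e'\perp E_n$. Since $\hh_{n+1}\perp E_n$, some reflection $V$ fixes $E_n$ pointwise and sends $e'$ into $\hh_{n+1}$. Put $U_{n+1}=U_nV$. It agrees with $U_n$ on $E_n$, so the earlier answers and the new query are unchanged. Also $U_{n+1}^{-1}c_{n+1}\in E_n+\hh_{n+1}$. Let $E_{n+1}$ be spanned by $E_n$, this vector, and its image under $J_{\lambda_{n+1}G_I}$. The required inclusion follows from \eqref{eq:resol}.

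Treat the output $z$ as one more query, and let $U=U_{N+1}$. The $\hh_0$-component $\varphi$ of $U^{-1}z$ lies in $\mathcal K_N$. With $\alpha_0=0$, the $\hh_0$-component of $U^{-1}T_U(z)$ is therefore
\begin{equation}\label{eq:product}
\frac\varphi w-1=-\prod_{j=0}^N\frac{w-\beta_j}{w-\alpha_j}\qquad\text{for some }\beta_0,\dots,\beta_N\in\mathbb C.
\end{equation}

\emph{Step 3: the estimate.} For $\beta\in\mathbb C$ let $\Psi(\beta)=\int\log(|w-\beta|/M)$ and $s=(\beta-\rho)/M$. Then
\[
\frac{w-\beta}M=\frac{Q(\zeta)}{\zeta+a},\qquad Q(\zeta)=a\zeta^2+(2-s)\zeta+a(1-s).
\]
Jensen's formula says that $\int\log|\zeta-\zeta_0|=\log\max\{1,|\zeta_0|\}$. Factoring $Q$ and using $a^2\geqslant1/2$, we get
\[
\Psi(\beta)\geqslant\log a\geqslant-(1-a^2)\geqslant-\sqrt\delta/M\qquad\text{for all }\beta\in\mathbb C.
\]
If $\beta\in[-1,0]$, then $-\delta/M\leqslant s\leqslant1$. In this case $Q(0)\geqslant0$ and $Q(-1)=(a-1)(2-s)<0$. So one root lies in $(-1,0]$ and the other, $\zeta_1$, is less than $-1$. Hence
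\[
e^{\Psi(\beta)}=a|\zeta_1|=\frac{2-s+\sqrt{s^2+4(1-s)(1-a^2)}}2\leqslant1+\frac\delta M+\sqrt{2(1-a^2)}\leqslant1+\frac{2\sqrt\delta}M.
\]
The $L^2$ norm of \eqref{eq:product} is at least its geometric mean. Therefore
\[
\norm{T_U(z)}\geqslant\exp\Bigl(\sum_{j=0}^N\bigl(\Psi(\beta_j)-\Psi(\alpha_j)\bigr)\Bigr)\geqslant\exp\left(-\frac{3(N+1)\sqrt\delta}M\right)\geqslant\frac1e\geqslant\frac R{2eM}.
\]
Since $6e<17$, the theorem follows.
\end{proof}

For $\varepsilon<LR/17$ this gives $N\geqslant LR/(17\sqrt\delta\,\varepsilon)-1$. The problem class grows as $\rho$ decreases. Letting $\delta\to0$ therefore shows that for $\rho\leqslant-1/L$ no fixed number of calls guarantees a residual below $LR/17$.

\subsection{Monotone Problems}
Park and Ryu \cite{park} found the exact complexity when one fixed resolvent of $T$ is available. Here only resolvents of $G$ are available, with step-sizes chosen adaptively. We use a matrix of the form of Liv\v sic's triangular model and fix its entries as the queries arrive.

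\begin{theorem}\label{thm:exact}
Let $\rho\geqslant0$, $\eta=\frac1{2L}+\rho$, $R>0$, $\epsilon>0$ and $\hh=\mathbb R^{4N+4}$. For every $N$-call method there is a problem satisfying the standing assumptions, with $F$ linear and skew-symmetric and $\dist(0,\zero(T))=R$, on which
\[
\dist(0,T(z))\geqslant\frac R{N\eta+\rho+\epsilon}.
\]
\end{theorem}
\begin{proof}
Identify $\hh$ with $\mathbb C^{2N+2}$ and let $F(z)=\ii z$. Orthogonality below refers to the complex inner product. We shall choose orthonormal vectors $e_1,\dots,e_{N+1}$, with complex span $E$, and numbers $\alpha_j$ with $\re\alpha_j>0$. Put $\phi_j=\sqrt{\re\alpha_j}$ and $\phi=\sum_j\phi_je_j$. Define a skew-Hermitian matrix on $E$ by
\[
K_{jk}=\phi_j\phi_k\ \ (k<j),\qquad K_{jj}=-\ii\im\alpha_j,\qquad K_{jk}=-\phi_j\phi_k\ \ (k>j).
\]
Define $T$ by
\begin{equation}\label{eq:Texact}
v\in T(z)\iff v\in E\ \text{ and }\ P_Ez=(\rho I+K)v-\phi.
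\end{equation}
Then $T$ is $\rho$-comonotone. Its inverse is a monotone affine map plus the normal cone of $E$, so $T$ is maximally monotone. Since $-F$ is monotone, $G=T-F$ is maximally monotone too. Finally $\zero(T)=-\phi+E^\perp$, so $R=\norm\phi$.

At the $n$th query, choose $e_n$ orthogonal to $e_1,\dots,e_{n-1}$ and $c_1,\dots,c_n$. Set
\[
\alpha_n=\rho+\frac{\lambda_n}{1-\ii\lambda_n},\qquad\text{so that}\qquad0<\phi_n^2=\rho+\frac{\lambda_n}{1+\lambda_n^2}\leqslant\eta.
\]
The answer $y$ is determined by $c_n=y+\lambda_n(v-\ii y)$ with $v\in T(y)$. Writing $c'=c_n/(1-\ii\lambda_n)$, this means
\[
y=c'-(\alpha_n-\rho)v,\qquad(\alpha_nI+K)v=\phi+P_Ec'.
\]
The coordinates of $P_Ec'$ with index at least $n$ vanish. The leading $n\times n$ block of the system is invertible, because $\re\alpha_n>0$. Solve that block and set $v_j=0$ for $j>n$. Row $n$ reads $\sum_{k\leqslant n}\phi_kv_k=1$, and every row $j>n$ is this equation multiplied by $\phi_j$. So $v$ solves the whole system, and the answer does not depend on later choices.

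When the method outputs $z$, choose $e_{N+1}$ orthogonal to $z$, to all queries and to $e_1,\dots,e_N$. Choose $\alpha_{N+1}$ real so that $\norm\phi^2=N\eta+\rho+\epsilon$. Then $\phi_{N+1}^2>\rho$, and $R$ does not depend on the method. For any $v\in T(z)$, the last row of \eqref{eq:Texact} gives
\[
1=\sum_{k\leqslant N}\phi_kv_k+\frac\rho{\phi_{N+1}}v_{N+1}.
\]
By the Cauchy--Schwarz inequality, $\norm v\geqslant1/\norm\phi=R/\norm\phi^2$.
\end{proof}

Theorem \ref{thm:rate} with Example \ref{ex:tseng} and $r=s=1$ recovers the bound $R/(N\eta)$ of composite FEG \cite{cai}. So for $\rho\geqslant0$ and $N\geqslant1$, the minimax residual lies between $R/(N\eta+\rho)$ and $R/(N\eta)$. For $\rho=0$ it is exactly $2LR/N$. By Theorem \ref{thm:strong}, taking $r>1$ and $s<1$ close to $1$ brings us arbitrarily close to this optimal constant, with the $o(1/k^2)$ rate and strong convergence.

\section{Conclusion and Further Discussion}
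We have extended the convergence theorem of \cite{yuan} from $\rho>-1/(2L)$ to the largest possible range $\rho>-1/L$, and replaced weak convergence by strong convergence. The number of resolvent calls is optimal in $\varepsilon$. For $\rho<0$ it is optimal in $\delta$ up to the factor $\log^3(2/\delta)$, and for $\rho\geqslant0$ its leading constant is determined exactly.

We do not know whether a logarithm of $1/\delta$ is necessary. The lower bounds concern deterministic methods and general maximally monotone $G$, so fewer calls might suffice when $G$ is a normal cone. The constants in Algorithm \ref{al:res} are large and were chosen to keep the proofs short. We have run no numerical experiments, and Example \ref{ex:tseng} is the natural corrector when $\rho$ is well above $-1/(2L)$.

\end{document}
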